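# Tight Bounds on the Shannon and Rényi Entropies of Anti-Uniform Huffman Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Rényi entropies the Fibonacci distribution maximizes among binary anti-uniform Huffman sources on $n\ge4$ symbols. Of the orders $0<\alpha<\infty$, it maximizes only order $2$, and only when $n$ is odd. In particular, the published Fibonacci bound on the Shannon entropy fails for every $n\ge4$. We determine the true maximizer for all these orders, all source alphabet sizes, and all code alphabet sizes $D$. It is given either by an explicit recursion or by a Fibonacci-type recurrence whose single parameter is fixed by a one-variable maximization. For large $n$, the latter form occurs exactly up to an explicit critical order. This order is $2$ for binary codes, $1$ for ternary codes, and less than $1$ for $D\ge4$.

## 1 Introduction

Let $\mathcal P=(p_1,\dots,p_n)$, with $p_1\ge\dots\ge p_n$, be the distribution of a discrete source. Huffman's algorithm [1] builds an optimal prefix code by repeatedly merging the least likely units. The source and its code are *anti-uniform Huffman* (AUH) if, for some resolution of ties, every merge after the first involves the unit created by the preceding merge. For binary codes this means that the codeword lengths are $1,2,\dots,n-1,n-1$, as in [2]. We use the same definition for $D$-ary codes.

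The Rényi entropy of order $0<\alpha<\infty$ is
$$H_\alpha(\mathcal P)=\frac1{1-\alpha}\log\sum_i p_i^\alpha ,$$
where $\log$ has base $2$ and $H_1$ is the Shannon entropy. Orders other than $1$ govern exponential averages of codeword lengths [3] and moments of guessing [4]. We write $H^{\max}_n$ for the largest value of $H_\alpha$ over AUH sources with $n$ symbols.

AUH trees arise in the coding of rapidly decaying distributions [5], and a recent criterion for infinite AUH sources is given in [6]. Fibonacci numbers appear in the length bounds of Katona and Nemetz [7] and in Vinokur's minimum-cost integer weights for Huffman trees of maximum height [8]. Esmaeili and Kakhbod [9] showed that the largest Shannon entropy of an infinite binary AUH source is about $2.512$. For finite alphabets, Mohajer and Kakhbod [10] introduced the Fibonacci distribution
$$\mathcal P^{(F)}_n=\frac1{f_{n+1}}(f_{n-1},\dots,f_3,f_2,1,1),\qquad f_1=f_2=1,\quad f_k=f_{k-1}+f_{k-2},$$
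and showed that it maximizes the average length. Their Theorem 2 asserts that it also maximizes the Shannon entropy, and the claim is repeated in [11].

It is natural to ask which other entropies this distribution maximizes. The answer does not even include the Shannon entropy. The source $(\frac38,\frac14,\frac3{16},\frac3{16})$ is AUH and has entropy $1.936\ldots$, whereas $H_1(\mathcal P^{(F)}_4)=1.921\ldots$. We show that, for $n\ge4$, the Fibonacci distribution maximizes $H_\alpha$ if and only if $\alpha=2$ and $n$ is odd, and we identify the maximizer in every other case. We know of no earlier solution for general orders or for $D$-ary codes.

The idea of removing the top two levels of the tree comes from [10]. Our main step is to decide exactly when the bound obtained in this way is attained, and what happens when it is not.

Section 2 develops the optimality conditions. Sections 3 and 4 treat binary and $D$-ary codes, Section 5 computes the limit for large alphabets, and Section 6 concludes.

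## 2 Preliminaries

Fix $D\ge2$ and $0<\alpha<\infty$, and put $m=D-1$ and $\beta=\alpha-1$. Write
$$n=r+(h-1)m,\qquad 2\le r\le D,\quad h\ge1 .$$
Huffman's algorithm first merges $r$ symbols and then merges $D$ units at a time. An AUH tree therefore has height $h$. We fix $r$ and let $h$ vary.

We number the levels *from the bottom*. Level $1$ holds the $r$ least likely symbols, and each of the levels $2,\dots,h$ holds the next $m$. Let $S_k$ be the total probability of levels $1,\dots,k$, with $S_0=0$. The unit $S_{k-2}$ may be merged with level $k-1$ exactly when no remaining symbol is lighter than it. Hence an ordered source is AUH if and only if
$$\text{each symbol of level }k\text{ has probability at least }S_{k-2},\qquad 3\le k\le h. \tag{1}$$
Let $K_h$ be the polytope of all distributions satisfying (1), ordered or not.

A *weighting* of $\mathcal P$ is a positive multiple of $\mathcal P$. It is *natural* if its total weight is $2^{H_\alpha(\mathcal P)}$. We also use $S_k$ for the partial sums of a weighting. When all symbols of level $k$ have the same weight, we call it $x_k$, and we put $s_k=x_k-S_{k-2}$ for $k\ge3$.

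Define the increasing function $g(x)=(x^\beta-1)/\beta$, with $g(x)=\ln x$ when $\beta=0$. It satisfies
$$g(1)=0,\qquad g(cx)=c^\beta g(x)+g(c),\qquad \sum_i p_i\,g(Wp_i)=g\big(W2^{-H_\alpha(\mathcal P)}\big). \tag{2}$$

**Lemma 1.**

*(a) $H_\alpha$ has a unique maximizer $\mathcal P^*_h$ on $K_h$. It is constant on levels, ordered and positive. Thus it is also the unique maximizer among AUH sources.*

*(b) Positive level weights $x_1,\dots,x_h$ with all $s_k\ge0$ form a weighting of $\mathcal P^*_h$ if and only if there are a real $\mu$ and $z_3,\dots,z_h\ge0$ such that $z_ks_k=0$ and*
$$g(x_k)=\mu+z_k-m\sum_{j\ge k+2}z_j,\qquad 1\le k\le h, \tag{3}$$
*where $z_k=0$ outside $3\le k\le h$. These conditions imply $\mu=g(S_h2^{-H_\alpha})$.*

*(c) For $3\le k\le h$, the numbers $z_k$ and $z_{k+1}$ do not both vanish. In particular, $z_h>0$ and $s_h=0$ when $h\ge3$.*

*Proof.* (a) By (2), maximizing $H_\alpha$ is the same as minimizing the continuous, strictly convex function $\sum_i p_ig(p_i)$. The maximizer is therefore unique, and by symmetry it is constant on levels.

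Suppose $x_k>x_{k+1}$, and exchange one symbol of level $k$ with one of level $k+1$. This decreases $S_k$ and preserves the other partial sums. Condition (1) still holds, since $x_{k+1}\ge S_{k-1}\ge S_{k-2}$ when $k\ge3$. We obtain a second maximizer, which is impossible.

Suppose $x_1=0$, and let $j$ be the first level with $x_j>0$. Move half the probability of one symbol of level $j$ to a symbol of level $j-1$. The only partial sum that changes is $S_{j-1}$, which becomes $x_j/2$. So (1) is preserved and the entropy increases, a contradiction.

(b) The constraints are linear and the objective is convex, so the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient at a positive point. The derivative of $xg(x)$ is $\alpha g(x)+1$. Giving the constraint $s_k\ge0$ the multiplier $\alpha mz_k$ yields (3) when $S_h=1$. By (2), rescaling the weights only changes $\mu$ and multiplies all $z_k$ by a positive constant.

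Now multiply (3) by the total weight of level $k$ and sum over $k$. The right side becomes $\mu S_h+m\sum_k z_ks_k=\mu S_h$, and (2) gives the value of $\mu$.

(c) By (a) and (3),
$$0\le g(x_{i+1})-g(x_i)=mz_{i+2}+z_{i+1}-z_i,\qquad 1\le i<h. \tag{4}$$
If $z_k=z_{k+1}=0$, then (4) gives $z_{k-1}=0$ and $x_{k-1}=x_k$. Continuing downward gives $x_1=\dots=x_k$, which contradicts $x_3\ge rx_1>0$. ∎

Put $N_h=2^{H_\alpha(\mathcal P_h^*)}$, so that $H^{\max}_n=\log N_h$. The sources $\mathcal P^*_1$ and $\mathcal P^*_2$ are uniform, with $N_1=r$ and $N_2=r+m$. For $N\ge1$ define
$$M(N)=\Big(\frac{mN^\beta+1}{D}\Big)^{1/\beta},\qquad T(N)=m+\frac{DN}{M(N)},\qquad \ell(N)=\frac{N+m^2}{D}, \tag{5}$$
with $M(N)=N^{m/D}$ when $\beta=0$. Equivalently, $g(M(N))=\frac mD\,g(N)$. Since $M(N)$ is a weighted power mean of $N$ and $1$, it is strictly increasing in $\alpha$ for $N>1$.

The *extension* $E(\mathcal P^*_h)$ is the following distribution of height $h+2$. Start with the natural weighting of $\mathcal P^*_h$. Add a level of $m$ symbols of weight $M(N_h)$, then a level of $m$ symbols of weight $N_h$, and normalize.

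**Lemma 2.** *For $h\ge1$, the extension $E(\mathcal P^*_h)$ has entropy $\log T(N_h)$, and $N_{h+2}\le T(N_h)$. Moreover, $\mathcal P^*_{h+2}=E(\mathcal P^*_h)$ if and only if the natural weighting of $\mathcal P^*_h$ satisfies*
$$M(N_h)\ge S_{h-1}. \tag{6}$$

*Proof.* Write $N=N_h$. Let $K'$ be the polytope obtained from $K_{h+2}$ by dropping the constraints on level $h+1$. The extension lies in $K'$, and it lies in $K_{h+2}$ exactly when (6) holds.

The natural weighting of $\mathcal P^*_h$ satisfies (3) with constant $0$. Keep its multipliers and set
$$z_{h+1}=0,\qquad z_{h+2}=g(N)/D,\qquad \mu=mz_{h+2}=g(M(N)).$$
The extended weights then satisfy (3), and $s_{h+2}=0$. Since $z_{h+1}=0$, these are the KKT conditions for $K'$. As in Lemma 1, it follows that the extension is the unique maximizer on $K'\supseteq K_{h+2}$.

Its total weight is $DN+mM(N)$. The formula for $\mu$ therefore gives $2^{H_\alpha}=(DN+mM(N))/M(N)=T(N)$. ∎

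**Lemma 3.** *Let $h\ge3$.*

*(a) We have $N_h\ge2D-1$. The natural weighting of $\mathcal P^*_h$ satisfies $S_{h-1}\ge\ell(N_h)$, with equality if $\mathcal P^*_h=E(\mathcal P^*_{h-2})$.*

*(b) Suppose $z_k=0$ for some $3\le k<h$. Then the first $k-1$ levels of $\mathcal P^*_h$ form a weighting of $\mathcal P^*_{k-1}$. If all weights are scaled to make that weighting natural, then*
$$S_{k-2}+s_k=x_k\le M(N_{k-1}). \tag{7}$$

*Proof.* (a) Here $\mu=0$, so (3) gives $g(x_{h-1})=z_{h-1}\ge0$, that is, $x_{h-1}\ge1$. For an extension we have $x_{h-1}=1$, because its natural weighting is obtained by dividing the extended weights by $M(N_{h-2})$. Since $x_h=S_{h-2}$,
$$N_h=Dx_h+mx_{h-1},\qquad S_{h-1}=x_h+mx_{h-1}=\frac{N_h+m^2x_{h-1}}D .$$
The claims follow from $x_h\ge x_{h-1}\ge1$.

(b) The first $k-1$ equations in (3) are the conditions for height $k-1$, with constant $\mu'=\mu-m\sum_{j>k}z_j$. This proves the first claim. In the stated scale $\mu'=0$, so the next two equations read
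$$g(x_k)=mz_{k+1},\qquad g(x_{k+1})=Dz_{k+1}+mz_{k+2}.$$
By Lemma 1(c), $z_{k+1}>0$, so $x_{k+1}=S_{k-1}=N_{k-1}$. Hence $g(x_k)\le\frac mD\,g(N_{k-1})$, which is (7). ∎

## 3 Binary Codes

In this section $D=r=2$ and $h=n-1$. For $b>0$, put $w_2=b$, $w_3=2$, and $w_k=w_{k-1}+w_{k-2}$ for $k\ge4$. Define the distribution
$$\mathcal G_n(b)=\frac1{w_{n+1}}(w_{n-1},\dots,w_3,w_2,1,1).$$
The Fibonacci distribution is $\mathcal G_n(1)$.

**Theorem 1.** *Consider binary AUH sources with $n\ge4$ symbols.*

*(i) If $0<\alpha\le2$, the unique maximizer of $H_\alpha$ is $\mathcal G_n(b)$, where $b$ is the unique positive root of*
$$\sum_{k=2}^{n-1}(-1)^kf_{n+1-k}\,g(w_k)=0. \tag{8}$$
*This root lies in $[1,2]$, and it exceeds $1$ if $\alpha<2$.*

*(ii) If $2\le\alpha<\infty$, the unique maximizer is the extension of the maximizer on $n-2$ symbols. Thus $H_n^{\max}=\log N_{n-1}$, where*
$$N_1=2,\qquad N_2=3,\qquad N_{h+2}=1+2\Big(\frac{2}{1+N_h^{1-\alpha}}\Big)^{1/(\alpha-1)} .$$

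*Proof.* For binary codes, $\ell(N)$ is the arithmetic mean of $N$ and $1$, and $M(N)$ is their power mean of order $\alpha-1$. For $N>1$, the difference $M(N)-\ell(N)$ therefore has the sign of $\alpha-2$. Note also that the natural weighting $(1,1,1)$ of $\mathcal P^*_2$ has $S_1=2=\ell(N_2)$.

**(i)** Suppose $z_k=0$ for some $3\le k<h$. By Lemma 3, together with the preceding observation when $k=3$,
$$\ell(N_{k-1})+s_k\le M(N_{k-1}).$$
This forces $\alpha=2$ and $s_k=0$. Since $z_h>0$, and $z_k>0$ implies $s_k=0$, all $s_k$ vanish. Hence the maximizer is $\mathcal G_n(b)$ with $b=x_2/x_1$, and ordering gives $1\le b\le2$. If $\alpha<2$, the same argument shows $z_3>0$, and (4) with $i=1$ gives $b>1$.

It remains to identify $b$. With $f_0=0$ and $f_{-1}=1$, we have $w_k=2f_{k-2}+bf_{k-3}$. For $2\le k\le n-1$, d'Ocagne's identity gives
$$\frac{d}{db}\frac{w_k}{w_{n+1}}=\frac{2(f_{k-3}f_{n-1}-f_{k-2}f_{n-2})}{w_{n+1}^2}=\frac{2(-1)^kf_{n+1-k}}{w_{n+1}^2}.$$
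The derivatives of all $n$ probabilities sum to zero, and $g(1)=0$. By (2), the left side of (8) is thus a positive multiple of the derivative of $\sum_i p_ig(p_i)$ along $\mathcal G_n(b)$.

As $b$ ranges over $(0,\infty)$, the point $\mathcal G_n(b)$ traverses an open line segment in $K_h$ with nonzero velocity. The maximizer lies on this segment, so it satisfies (8). Strict convexity rules out a second root.

**(ii)** Condition (6) holds for $h=1$, and it holds for $h=2$ because $M(3)\ge2$. If $\mathcal P^*_h$ is an extension, Lemma 3(a) gives $S_{h-1}=\ell(N_h)\le M(N_h)$, so (6) holds again. The result follows from Lemma 2 by induction. ∎

**Corollary 1.** *For $n\ge4$ and $0<\alpha<\infty$, the Fibonacci distribution maximizes $H_\alpha$ among binary AUH sources if and only if $\alpha=2$ and $n$ is odd. For $\alpha=2$ and even $n$, the maximizer is $\mathcal G_n(3/2)$, which has the Lucas-number weights $(\dots,18,11,7,4,3,2,2)$.*

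*Proof.* For $\alpha<2$ we have $b>1$. For $\alpha\ge2$, part (ii) shows that the smallest probabilities of the maximizer are proportional to $(2,M(2),1,1)$ for even $n$, and to $(3,M(3),1,1,1)$ for odd $n$. The first pattern is never that of $\mathcal P_n^{(F)}$, since $M(2)>1$. The second agrees with it only when $M(3)=2$, that is, when $\alpha=2$. At $\alpha=2$ part (i) also applies, and the two patterns give $b=3/2$ and $b=1$. ∎

*Remark 1.* For the Shannon entropy, (8) is an algebraic equation. Its first instances are listed below, with values rounded.

| $n$ | Equation | $b$ | $H_n^{\max}$ | $H_1(\mathcal P^{(F)}_n)$ |
|---|---|---|---|---|
| 4 | $b^2=2$ | 1.414 | 1.9368 | 1.9219 |
| 5 | $b^3(b+2)=4$ | 1.090 | 2.1562 | 2.1556 |
| 6 | $b^5(b+2)^2=8(b+4)$ | 1.311 | 2.2914 | 2.2878 |

*Remark 2.* Case (ii) in the proof of [10, Theorem 2] needs the function
$$-2x\log x-(1-2x)\log(1-2x)+xH^{\max}_{n-2}$$
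to increase up to $x=f_{n-1}/f_{n+1}$. For $n=4$, its derivative at that point is $-1$. This affects neither the average-length bound of [10] nor its limiting entropy.

The failure does not depend on how ties are resolved. Mixing a maximizer with a small multiple of a rapidly decreasing distribution removes all ties and changes the entropy arbitrarily little.

## 4 $D$-ary Codes

A distribution of height $h\ge3$ is of *Fibonacci type* if, for some $0<b\le r$, it has level weights
$$x_1=\min(1,b),\qquad x_2=b,\qquad x_3=r,\qquad x_k=S_{k-2}\quad(4\le k\le h). \tag{9}$$
These satisfy $x_k=x_{k-1}+mx_{k-2}$ for $k\ge5$. All such distributions lie in $K_h$. Consequently, when $\mathcal P_h^*$ is of Fibonacci type, its parameter is the unique $b$ that maximizes $H_\alpha$ along (9).

By (4), $g(x_2)-g(x_1)=mz_3$, so the maximizer has $x_1=x_2$ or $s_3=0$. Hence $\mathcal P_h^*$ is of Fibonacci type exactly when $s_k=0$ for all $k\ge4$.

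Let $\lambda=(1+\sqrt{4D-3})/2$, so that $\lambda^2=\lambda+m$. Define the critical order
$$\alpha_D=1-\frac{\log(\lambda-1)}{\log\lambda},$$
and let $\alpha'_D$ be the order at which $M(2D-1)=D$. Lemma 4 shows that $\alpha'_D$ is well defined and that $\alpha'_D\ge\alpha_D$. The first values are
$$\alpha_2=\alpha_2'=2,\qquad \alpha_3=1,\quad\alpha_3'\approx1.09,\qquad \alpha_4\approx0.68,\quad\alpha_4'\approx0.81 .$$

**Theorem 2.** *Let $D\ge2$, $2\le r\le D$, $h\ge3$ and $0<\alpha<\infty$.*

*(i) If $\alpha\le\alpha_D$, then $\mathcal P^*_h$ is of Fibonacci type.*

*(ii) If $\alpha\ge\alpha'_D$, then $\mathcal P^*_h=E(\mathcal P^*_{h-2})$ and $N_h=T(N_{h-2})$.*

*(iii) Let $\alpha>\alpha_D$, and consider heights of one parity. There is a least height $j\ge3$ at which (6) holds. For $h\le j$, the source $\mathcal P_h^*$ is of Fibonacci type. For $h>j$, we have $\mathcal P^*_h=E(\mathcal P^*_{h-2})$ and $N_h=T(N_{h-2})$. Only finitely many $\mathcal P_h^*$ are of Fibonacci type.*

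The proof uses two more lemmas. The first explains the critical order: it is the order at which the graph of $M$ touches the line $\ell$. We will use the identities $\lambda^3=D\lambda+m$ and $\ell(\lambda^3)=\lambda^2$.

**Lemma 4.**

*(a) If $\alpha\le\alpha_D$, then $M\le\ell$ on $[1,\infty)$. If also $D\ge3$, the inequality is strict for $N\ne\lambda^3$.*

*(b) If $\alpha\ge\alpha_D$, the set $I=\{N\in[2D-1,\lambda^3]:M(N)\ge\ell(N)\}$ is an interval containing $\lambda^3$.*

*(c) If $\alpha\ge\alpha_D$, then $T$ has a unique fixed point $N_\infty$ in $[1,\infty)$. We have $N_\infty\le\lambda^3$, with equality only for $\alpha=\alpha_D$. Moreover, $N_h<T(N_h)<N_\infty$ for all $h$.*

*(d) The order $\alpha_D'$ exists, is unique, and is at least $\alpha_D$.*

*Proof.* The ratio $M(N)/N$ is a power mean of $1$ and $1/N$, so $N/M(N)$ is strictly increasing. Also
$$M'(N)=\frac mD\Big(\frac N{M(N)}\Big)^{\beta-1}.$$
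Thus $M$ is concave for $\beta\le1$, and strictly concave for $\beta<1$.

(a) First let $\alpha=\alpha_D$, and put $u=\lambda-1$. Then $m=u(u+1)$ and $\lambda^\beta=1/u=\lambda/m$. In particular $\beta\le1$, with strict inequality for $D\ge3$. The identity $m+u^3=Du$ is equivalent to $m\lambda^{3\beta}+1=D\lambda^{2\beta}$. Therefore
$$M(\lambda^3)=\lambda^2=\ell(\lambda^3),\qquad M'(\lambda^3)=\frac mD\lambda^{\beta-1}=\frac1D .$$
(For $D=3$, where $\beta=0$, the first equality reads $8^{2/3}=4$.) So $\ell$ is a tangent to the concave function $M$, which proves the claim at $\alpha_D$. Decreasing $\alpha$ can only decrease $M$.

(b) Monotonicity in $\alpha$ gives $M(\lambda^3)\ge\lambda^2$. For $\beta\le1$, the claim follows from concavity. For $\beta>1$ and $N\ge D$, we have $M(N)\ge(mN+1)/D\ge\ell(N)$.

(c) The function $T$ is strictly increasing, and $T(N)/N=m/N+D/M(N)$ is strictly decreasing. Furthermore, $T(1)=2D-1$ and $T(\lambda^3)\le m+D\lambda=\lambda^3$, with equality only at $\alpha_D$. So there is a unique fixed point. It exceeds $2D-1$, and $N<T(N)<N_\infty$ for $1\le N<N_\infty$. Since $N_1,N_2\le2D-1$, Lemma 2 gives $N_h<N_\infty$ by induction.

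(d) The value $M(2D-1)$ is continuous and strictly increasing in $\alpha$. It is at most $\ell(2D-1)=D$ at $\alpha_D$, and it tends to $2D-1$ as $\alpha\to\infty$. ∎

The second lemma concerns the ratios $\sigma_i=S_i/S_{i-1}$ in $\mathcal P_h^*$.

**Lemma 5.** *Let $h\ge3$.*

*(a) For $3\le i\le h$ we have $\sigma_i\ge1+m/\sigma_{i-1}$, with equality if $s_i=0$.*

*(b) If $\mathcal P_h^*$ is of Fibonacci type, then*
$$\Big|\frac{\sigma_i-\lambda}{\sigma_i+\lambda-1}\Big|\le\Big(1-\frac1\lambda\Big)^{i-3},\qquad 3\le i\le h .$$

*(c) If $\alpha>\alpha_D$, then $\sigma_h\le N_\infty/\ell(N_\infty)<\lambda$.*

*Proof.* Part (a) follows from $S_i=S_{i-1}+m(S_{i-2}+s_i)$.

For (b), the map $\sigma\mapsto1+m/\sigma$ multiplies $(\sigma-\lambda)/(\sigma+\lambda-1)$ by $-(1-1/\lambda)$. This quotient has absolute value less than $1$ at $\sigma_3\ge1$.

For (c), Lemma 3(a) gives $\sigma_h\le N_h/\ell(N_h)$. The function $N/\ell(N)$ is strictly increasing and equals $\lambda$ at $\lambda^3$, so Lemma 4(c) applies. ∎

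*Proof of Theorem 2.*

**(i)** Suppose $s_k>0$ for some $k\ge4$. Then $k<h$ and $z_k=0$. Lemma 3 gives $M(N_{k-1})>\ell(N_{k-1})$, which contradicts Lemma 4(a).

**(ii)** Here $M(2D-1)\ge D=\ell(2D-1)$, so $I=[2D-1,\lambda^3]$. Condition (6) is trivial at height $1$. It holds at height $2$ because $M(N)/N$ decreases and $r\le D$:
$$M(r+m)\ge\frac{(r+m)D}{2D-1}\ge r=S_1 .$$
If $\mathcal P^*_h$ is an extension, then $N_h\in I$ by Lemmas 3(a) and 4(c), and so $S_{h-1}=\ell(N_h)\le M(N_h)$. By induction, (6) holds at every height.

**(iii)** We first show that (6) persists from a height $i\ge3$ to $i+2$. If it holds at $i$, then $N_i\in I$ by Lemmas 3(a) and 4(c). The number $N_{i+2}=T(N_i)$ lies between $N_i$ and $\lambda^3$, so it also belongs to $I$. Since $\mathcal P^*_{i+2}$ is an extension, Lemma 3(a) gives (6) at $i+2$.

Now suppose that $\mathcal P^*_h$ is not of Fibonacci type. Let $k$ be the largest index with $s_k>0$, so that $4\le k<h$ and $z_k=0$. By Lemma 3(b), the first $k-1$ levels form a weighting of $\mathcal P^*_{k-1}$, and (6) holds at height $k-1$. We claim that $k-1$ has the parity of $h$.

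Lemma 5(c), applied to $\mathcal P^*_{k-1}$, gives $\sigma_{k-1}<\lambda$. The map $\sigma\mapsto1+m/\sigma$ is decreasing and fixes $\lambda$, and $s_i=0$ for $i>k$. Lemma 5(a) therefore gives
$$\sigma_k>\lambda,\qquad \sigma_{k+1}<\lambda,\qquad \sigma_{k+2}>\lambda,\qquad\dots$$
Lemma 5(c), applied to $\mathcal P^*_h$, gives $\sigma_h<\lambda$. Hence $h-k$ is odd, as claimed.

Thus, whenever $\mathcal P_h^*$ is not of Fibonacci type, (6) holds at some height of the same parity between $3$ and $h-2$. By Lemma 5(b) and (c), only finitely many $\mathcal P^*_h$ are of Fibonacci type. It follows that $j$ exists and that $\mathcal P^*_h$ is of Fibonacci type for $h\le j$. The statement for $h>j$ follows from the persistence of (6) and Lemma 2. ∎

**Corollary 2.** *Consider the Shannon entropy of $D$-ary AUH sources with $n\ge2D$ symbols. For $D=2,3$, the maximizer is of Fibonacci type. For $D\ge4$,*
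$$H_n^{\max}=\log\Big(D-1+D\cdot2^{H^{\max}_{n-2(D-1)}/D}\Big),$$
*with initial values $H_n^{\max}=\log n$ for $2\le n\le2D-1$.*

*Proof.* For $D=2,3$ we have $\alpha_D\ge1$. At $\alpha=1$, the inequality $M(2D-1)\ge D$ reads $(2-1/D)^{D-1}\ge D$. This holds for $D\ge4$, since then $(7/4)^{D-1}\ge D$. So $\alpha_D'\le1$, and Theorem 2(ii) applies with $T(N)=D-1+DN^{1/D}$. ∎

*Remark 3.* Both thresholds in Theorem 2 are sharp. Part (iii) shows this for $\alpha_D$. If $\alpha<\alpha_D'$, then (6) fails for $r=D$ at height $2$, so the conclusion of (ii) fails for $n=4D-3$.

*Remark 4.* For binary codes, the change of structure occurs at $\alpha=2$ for every $n\ge4$. For $D\ge3$, the switching height $j$ instead tends to infinity as $\alpha\downarrow\alpha_D$. Indeed, at $\alpha_D$, Lemma 4 gives $M(N_h)<\ell(N_h)$ for every $h\ge3$. Each $N_h$ is continuous in $\alpha$, so any finite number of these inequalities survive a small increase of $\alpha$. By Lemma 3(a), condition (6) then fails at those heights.

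## 5 Large Alphabets

The critical order also separates two formulas for the limiting entropy.

**Theorem 3.** *For $D\ge2$ and $0<\alpha<\infty$,*
$$\lim_{n\to\infty}H_n^{\max}=\begin{cases}\dfrac1{\alpha-1}\log\dfrac{\lambda^{2\alpha}-\lambda^\alpha}{D-1},&\alpha\le\alpha_D,\\[2mm] \log N_\infty,&\alpha>\alpha_D,\end{cases}$$
*where $N_\infty$ is the fixed point of $T$. At $\alpha=1$, the first expression is read as its limit $\frac{2\lambda-1}{\lambda-1}\log\lambda$.*

*Proof.* It suffices to fix $r$ and the parity of $h$.

If $\alpha>\alpha_D$, then eventually $N_{h+2}=T(N_h)$. By Lemma 4(c), this sequence increases to a fixed point of $T$, which must be $N_\infty$.

If $\alpha\le\alpha_D$, the maximizers are of Fibonacci type. For fixed $i\ge1$ and large $h$, each of the $m$ symbols with codeword length $i$ has probability $S_{h-1-i}/S_h$. By Lemma 5(b), this tends to $\lambda^{-(i+1)}$.

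Condition (1) gives $S_k\ge2S_{k-2}$. So for every $h$ there are at most $D$ symbols of length $i$, each of probability at most $2^{-\lfloor(i-1)/2\rfloor}$. By dominated convergence, $H_n^{\max}$ tends to the entropy of the limiting distribution. The formula now follows from
$$m\sum_{i\ge1}\lambda^{-(i+1)\alpha}=\frac m{\lambda^{2\alpha}-\lambda^\alpha}.\qquad ∎$$

*Remark 5.* For the Shannon entropy, the limit is about $2.512$ when $D=2$, in agreement with [9, 10]. It is exactly $3$ when $D=3$. For $D\ge4$ it is $\log N$, where $N>1$ solves $N=D-1+DN^{1/D}$.

## 6 Conclusion

Among the Rényi entropies of finite positive order, the Fibonacci distribution on $n\ge4$ symbols maximizes only the collision entropy $H_2$, and only for odd $n$. What holds more generally is its recurrence. Up to the critical order $\alpha_D$, every maximizer follows a Fibonacci-type recurrence with one adjusted initial value. Above that order, all sufficiently large maximizers are built two levels at a time by an explicit power-mean rule.
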